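# Tight Path-Length Regret Bounds for Constrained MABs

Claude

*Autonomous unpublished manuscript*

## Abstract

Genalti et al. (2025) bound the regret in MABs with adversarial losses and stochastic *hard constraints* by two data-dependent terms: a safety complexity $A$ and a small-loss term. We ask how far the second term can be improved. Without constraints, regret $\widetilde O(\sqrt Q)$ is now known to be attainable, where $Q$ is the *second-order path length* of the losses. This suggests the bound $A+\sqrt Q$. We prove that no safe algorithm attains it. For a fixed number of actions and a fixed Slater margin, the minimax regret is
$$\widetilde\Theta\Big(A+\sqrt Q+(AQ\sqrt T)^{1/6}\Big).$$
In particular, the regret grows as $T^{1/12}$ even when both complexities are constant. With *soft constraints* and a violation budget $V=\widetilde\Omega(\sqrt T)$, the minimax regret is $\widetilde\Theta(\sqrt Q+(QT/V)^{1/5})$. Both new terms are unavoidable even when there is a single constraint and the learner knows it.

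## 1 Introduction

In a constrained *multi-armed bandit* (MAB) problem, a learner minimizes its regret while keeping the expected costs of its strategies below given thresholds. Genalti et al. (2025) introduced *data-dependent* regret bounds for this problem. When constraints may be violated by $\widetilde O(\sqrt T)$ in total, they recover the unconstrained small-loss bound. When constraints must hold in every round, their bound has two terms. The *Safety Complexity* measures how far a known strictly feasible strategy is from the optimum. The *Bandit Complexity* is a small-loss term, which they interpret as the difficulty of learning regardless of the constraints.

Small loss is only one way for a sequence to be easy. Another is slow change, measured by $Q=\sum_t\|\ell_t-\ell_{t-1}\|_\infty^2$. Zhang (2026) recently proved that unconstrained MABs with $K$ actions admit regret $\widetilde O(K+\sqrt{KQ})$, solving an open problem of Bubeck et al. (2019). This leads to the following question:

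> *Can the Bandit Complexity be replaced by this unconstrained bound, with constraints costing only the Safety Complexity?*

We show that it cannot, and we determine the additional cost. Related works are discussed in Appendix A.

### 1.1 Original Contributions

Our lower bounds come from one construction. A constraint forces the learner to play two actions at a small rate. Their losses move too slowly to contribute much path length, but too quickly for the learner to profit from observing them. In this overview, the number of actions and the Slater margin are constants.

**Warm-Up: Soft Constraints.** With expected violation at most $V$, the optimal regret is $\widetilde\Theta(\sqrt Q+(QT/V)^{1/5})$ (Theorems 1 and 2). At the usual level $V=\widetilde\Theta(\sqrt T)$, it is of order $T^{1/10}$ already for $Q=1$. Matching the unconstrained bound for all $Q$ requires almost linear violation.

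**Hard Constraints.** Our main result is the lower bound $\Omega(A+\sqrt Q+(AQ\sqrt T)^{1/6})$ (Theorem 5). Its last term couples the two complexities, so their sum does not characterize the problem. A safe algorithm matches this bound (Theorems 3 and 4). Consequently, the smallest function of $Q$ and $T$ that can replace the Bandit Complexity is $\sqrt Q+Q^{1/5}T^{1/10}$, up to logarithms (Corollary 1).

Our upper bounds hold in expectation against an oblivious adversary, as in Zhang (2026). The lower bounds also apply to the adaptive adversary of Genalti et al. (2025), which is stronger.

## 2 Constrained Multi-Armed Bandits

There are $K\ge2$ actions, $m$ constraints, and $T\ge4$ rounds, with $T$ even for simplicity. The losses $\ell_1,\dots,\ell_T\in[0,1]^K$ are fixed in advance. In round $t$, the learner chooses $x_t$ in the simplex $\Delta_K$ and draws $a_t\sim x_t$. It observes $\ell_t(a_t)$ and a cost $g_{t,i}(a_t)$ for each $i\in[m]$. The vectors $g_{t,i}\in[0,1]^K$ are i.i.d. over time, with unknown means $g_i$.

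A strategy $x$ is *feasible* if $g_i^\top x\le\alpha_i$ for all $i$, where the thresholds $\alpha_i$ are known. We assume that one exists, and let $x^*$ be a feasible strategy of minimum total loss. The regret and the second-order path length are
$$R_T=\sum_{t=1}^T\ell_t^\top(x_t-x^*),\qquad Q(\ell_{1:T})=\sum_{t=2}^T\|\ell_t-\ell_{t-1}\|_\infty^2 .$$
For $Q\ge1$, let $\mathcal B_Q$ be the set of instances with $Q(\ell_{1:T})\le Q$. Fix $\delta\in(0,1/T]$ and put $\Lambda=\lceil4\ln(KmT/\delta)\rceil$. The notation $\widetilde O$ hides powers of $\Lambda$, and $e_a$ is the $a$-th unit vector.

**Soft Constraints.** The learner must control the positive violation $V_T=\max_i\sum_t[g_i^\top x_t-\alpha_i]^+$.

**Hard Constraints.** The learner must be *safe*: on every instance, with probability at least $1-\delta$, all of $x_1,\dots,x_T$ are feasible. We keep the assumption of Genalti et al. (2025).

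**Assumption 1.** The learner is given a maximizer $x^\diamond$ of $\min_i(\alpha_i-g_i^\top x)$ and its expected costs. The maximum, denoted $\rho$, is positive.

The Safety Complexity is
$$A(\ell_{1:T})=\frac1\rho\sqrt{\sum_{t=1}^T\big(\ell_t^\top(x^\diamond-x^*)\big)^2}.$$
Let $\mathcal B_{A,Q}$ consist of the instances in $\mathcal B_Q$ with margin $\rho$ and $A(\ell_{1:T})\le A$.

## 3 Learning From Rarely Played Actions

This section presents the loss sequence behind both lower bounds and the procedure behind both upper bounds. Proofs are in Appendix B.

### 3.1 A Slowly Changing Hard Sequence

Suppose the only unknown is a sequence $\xi_t\in[0,1/2]^2$, of which the learner sees $\xi_t(a_t)$ when $a_t\in\{1,2\}$. Write $\sigma_t=x_t(1)+x_t(2)$. We charge a price $\kappa$ for moving $\sigma_t$ away from a prescribed rate $p$:
$$\Phi=\sum_{t=1}^T\Big(\kappa|\sigma_t-p|+\sum_{a=1}^2x_t(a)\xi_t(a)\Big)-p\min_{a\in\{1,2\}}\sum_{t=1}^T\xi_t(a).$$

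**Lemma 1.** Let $\kappa\in(0,1/4]$ and $Q\ge1$. Suppose that $M:=(\kappa TQ)^{1/6}/13\ge\sqrt Q$, and set $p=M^2/(\kappa T)$. For every learner there is a deterministic sequence with
$$Q(\xi_{1:T})\le Q,\qquad \max_a\sum_t\xi_t(a)\le4\kappa T,\qquad \mathbb E[\Phi]\ge M/800 .$$

In the construction, each action has triangular bumps of duration about $\tau$, covering a fraction $\kappa$ of the time. Three relations explain the exponent.

- The learner sees about $\kappa pT=M^2$ bumps. It cannot resolve a relative difference $1/M$ between the two bump frequencies, and this costs about $M$.
- Avoiding the rest of an observed bump saves about $p\tau$. The total saving stays below $M$ if $p\tau\lesssim1/M$.
- The path length is about $\kappa T/\tau^2$.

Together they give $M^6\approx\kappa TQ$.

### 3.2 Costs Estimation and Relaxed Decision Spaces

We call rounds $2n-1$ and $2n$ *duel* $n$, and write $L_n=\ell_{2n-1}+\ell_{2n}$. Let $N_n(a)$ count the plays of $a$ before duel $n$, and let $\widehat g_{n,i}(a)$ be its empirical mean cost, or zero if $N_n(a)=0$. Define
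$$w_n(a)=\min\{1,\sqrt{\Lambda/N_n(a)}\},\qquad \underline g_{n,i}=[\widehat g_{n,i}-w_n]^+ .$$
By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$, for all $n$ and $i$,
$$\underline g_{n,i}\le g_i\le\underline g_{n,i}+2w_n.\tag{1}$$
Given a slack $\zeta\in[1/T,1]$, let $\mathcal S_n=\{z\in\Delta_K:\underline g_{n,i}^\top z\le\alpha_i+2\zeta\ \ \forall i\}$. The analysis uses the comparator $u=(1-1/T)x^*+\mathbf 1/(KT)$. Under (1), it satisfies the constraints of $\mathcal S_n$ with slack at least $\zeta$.

### 3.3 Path-Length Bounds via Spread Transfers

Bubeck et al. (2019) cancel the variance of their estimator by favoring an action just seen to be good. Applied in every round, their bias can violate the constraints too much. We instead compare two actions and transfer mass from the worse one to the better one.

The worse action may have too little mass to give. If its mass is moderate, we spread the transfer over time. If its mass is tiny, we fund the transfer with a zero-mean offset. Spreading makes the observation stale, while the offset causes violation. Balancing these effects produces the exponent $1/5$.

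Let $D(z',z)=\sum_a\big(\frac{z'(a)}{z(a)}-1-\ln\frac{z'(a)}{z(a)}\big)$ be the log-barrier divergence.

**Algorithm 1: Log-Barrier with Transfers (LBT).**

The inputs are $\zeta$, a rate $\eta_1\le\bar\eta:=\zeta^{1/5}/(10^5\sqrt K\Lambda)$, and a rule choosing $\gamma_n\in[0,1/2]$ from the past. Phase $j=1,2,\dots$ uses
$$\eta=2^{1-j}\eta_1,\qquad\beta=100\eta,\qquad\theta=64\Lambda\beta,\qquad\mu=\zeta/(K\beta).$$
Each duel $n$ proceeds as follows.

1. Compute $z_n=\arg\min_{z\in\mathcal S_n}\eta\widehat L_{n-1}^\top z+D(z,z_{n-1})$. In the first duel of a phase, use $0$ and $\mathbf 1/K$ in place of $\widehat L_{n-1}$ and $z_{n-1}$.
2. Cancel the short correction of duel $n-1$ if $z_n(a)<z_{n-1}(a)/2$ for some $a$. Cancel the remainder of a long transfer from duel $s$ if $z_n(a_s^-)<z_s(a_s^-)/2$. Let $v_n$ be the sum of the surviving vectors scheduled for duel $n$.
3. Play $y_n=(1-\gamma_n)z_n+\gamma_nx^\diamond+v_n$ in both rounds, drawing actions $a$ and $b$. Name them $a_n^+$ (smaller observed loss) and $a_n^-$ (the other). *Accept* the duel with probability $z_n(a)z_n(b)/(16y_n(a)y_n(b))$.
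4. Set $r_n=|\ell_{2n-1}(a)-\ell_{2n}(b)|$ if the duel is accepted, and $r_n=0$ otherwise. Put
$$\widehat L_n=(1-\gamma_n)r_n\Big(\frac{e_{a_n^-}}{z_n(a_n^-)}-\frac{e_{a_n^+}}{z_n(a_n^+)}\Big).$$
5. Call an action $a$ *light* if $z_n(a)\le\mu$, *medium* if $\mu<z_n(a)<\theta$, and *heavy* otherwise. Let $\tau_n(a)=\lceil\theta/z_n(a)\rceil$ for medium actions and $\tau_n(a)=1$ for the others.
6. If the duel is accepted and $a_n^-$ is medium, schedule a *long transfer*: split $\beta r_n(e_{a_n^+}-e_{a_n^-})$ equally among the next $\tau_n(a_n^-)$ duels.
7. In every case, schedule for duel $n+1$ the *short correction*
$$c_n=\beta r_n(e_{a_n^+}-e_{a_n^-})\mathbb 1\{a_n^-\text{ not medium}\}+\beta(o_n-\bar o_n),$$
where
$$o_n=\sum_{\pm}\mathbb 1\{\text{accepted},\,a_n^\pm\text{ light}\}(e_{a_n^\pm}-z_n),\qquad\bar o_n=\frac18\sum_{a\text{ light}}z_n(a)(e_a-z_n).$$
8. If the sum of $r_s^2$ over the phase reaches $K\ln T/\eta^2$, discard everything scheduled and start the next phase.

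If $\mathcal S_n$ has no strictly positive point, or $v_n\ge-z_n/4$ fails, LBT *halts*. It then plays a fixed strategy, which is $x^\diamond$ when available. Otherwise $y_n\ge z_n/4$, so Step 3 is well defined.

The following lemmas also hold if LBT starts at a stopping time, after a warm start.

**Lemma 2.** There is an initial segment of LBT's duels, called *good*, in which (1) holds and LBT does not halt. Whether a duel is good is determined before it is played. With probability at least $1-\delta$, all duels are good.

**Lemma 3.** On every instance in $\mathcal B_Q$,
$$\mathbb E\sum_{n\text{ good}}L_n^\top\big((1-\gamma_n)(z_n-u)+v_n\big)\le\widetilde O\Big(\frac K{\eta_1}+\sqrt{KQ}+K^{6/5}(Q/\zeta)^{1/5}\Big).$$

**Lemma 4.** Let $f_n=2\zeta+2w_n^\top z_n+\|v_n\|_1$ and $\bar f_n=\mathbb E[f_n\mathbb 1\{n\text{ good}\}]$. Then $\|v_n\|_1\le100\Lambda\eta_1$ always, and $\sum_n\bar f_n^2=O(\zeta^2T+K\Lambda^3)$.

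## 4 Warm-Up: Path-Length Guarantees in MABs with Soft Constraints

For soft constraints, we run LBT with $\gamma_n=0$ and $\eta_1=\bar\eta$. It needs neither $Q$ nor a strictly feasible strategy.

**Theorem 1.** There is a universal constant $C$ with the following property. If $C\sqrt{KT\Lambda^3}\le V\le T$, then LBT with $\zeta=V/(CT)$ has $\mathbb E[V_T]\le V$ on every instance. For every $Q\ge1$ and every instance in $\mathcal B_Q$,
$$\mathbb E[R_T]\le\widetilde O\big(\sqrt{KQ}+K^{3/2}(QT/V)^{1/5}\big).$$

**Theorem 2.** Let $K\ge3$, $1\le Q\le T$, and $\sqrt T\le V\le T$. Every algorithm with $\mathbb E[V_T]\le V$ on $\mathcal B_Q$ satisfies
$$\sup_{\mathcal B_Q}\mathbb E[R_T]\ge\Omega\big(\sqrt Q+(QT/V)^{1/5}\big).$$
This holds even for one constraint with known, deterministic costs.

Theorem 2 applies Lemma 1 with $\kappa$ a small multiple of $M/V$. At that price, spending the whole violation budget does not recover the regret. Both proofs are in Appendix C.

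**Remark 1 (On the small-loss bound).** The instances that give the second term have $L^*=\sum_t\ell_t^\top x^*\le5M^2$ and regret $\Omega(M)$. Thus the $\sqrt{L^*}$ rate of Genalti et al. (2025) can be unavoidable even when $Q=1$. These instances also have $\sum_t(\ell_t^\top x^*)^2\le pL^*\le1$. Hence $L^*$ cannot be replaced by a sum of squares like the one in the Safety Complexity.

## 5 Path-Length Guarantees in MABs with Hard Constraints

Proofs for this section are in Appendix D.

### 5.1 The S-LBT Algorithm

*Safe LBT* takes a slack $\zeta\ge1/T$. If $\zeta>\rho/16$, it always plays $x^\diamond$. Otherwise, it plays $(1-\rho)x^\diamond+\rho\mathbf 1/K$ until the first duel with $\max_aw_n(a)\le\rho/8$. It then runs LBT with
$$\eta_1=\min\{\bar\eta,\ \rho/(800\Lambda)\},\qquad\gamma_n=f_n/\rho.$$
Lemma 4 gives $f_n\le\rho/8+\rho/4+\rho/8$, so $\gamma_n\le1/2$ as required.

### 5.2 Theoretical Guarantees of S-LBT

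**Theorem 3.** S-LBT is safe.

**Theorem 4.** On every instance in $\mathcal B_{A,Q}$, S-LBT satisfies
$$\mathbb E[R_T]\le\widetilde O\Big((\sqrt K+\zeta\sqrt T)A+\sqrt{KQ}+K^{3/2}(Q/\zeta)^{1/5}+K/\rho^3\Big).$$
In particular:

1. The choice $\zeta=1/\sqrt T$, which uses neither $A$ nor $Q$, gives
$$\widetilde O\big(\sqrt K(A+\sqrt Q)+K^{3/2}Q^{1/5}T^{1/10}+K/\rho^3\big).$$
2. With $I=(AQ\sqrt T)^{1/6}$, the choice $\zeta=\max\{1,I/A\}/\sqrt T$ gives
$$\widetilde O\big(\sqrt K(A+\sqrt Q)+K^{3/2}I+K/\rho^3\big).$$

### 5.3 A Path-Length Regret Lower Bound

We now state our main result.

**Theorem 5.** Let $K\ge4$, $T^{-1/2}\le\rho\le1/2$, $1\le Q\le T$, and $1\le\rho A\le\sqrt T$. For a universal constant $c\in(0,1)$, every safe algorithm satisfies
$$\sup_{\mathcal B_{A,Q}}\mathbb E[R_T]\ge c\Big(A+\sqrt Q+(AQ\sqrt T)^{1/6}\Big).$$
One constraint suffices.

A safe learner can buy extra plays of a costly action by mixing in $x^\diamond$. The Safety Complexity sets the price of these plays at about $A/\sqrt T$. Lemma 1 with this price yields the last term, on an instance whose costs are known and deterministic.

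Theorems 4 and 5 determine the minimax regret up to logarithms, for fixed $K$ and $\rho$. They also identify the best bound of the additive form used by Genalti et al. (2025).

**Corollary 1.** Let $K,\rho,Q$ be as in Theorem 5. Suppose a safe algorithm has $\mathbb E[R_T]\le C\,A(\ell_{1:T})+B$ on all instances of $\mathcal B_Q$ with margin $\rho$, where $C\ge1$. If $A_0:=(c/(2C))^{6/5}Q^{1/5}T^{1/10}\ge1/\rho$, then
$$B\ge\Omega\big(\sqrt Q+C^{-1/5}Q^{1/5}T^{1/10}\big).$$

Part 1 of Theorem 4 matches this. We leave open the optimal power of $K$ in the new terms, the optimal additive dependence on $\rho$, and the rates against adaptive adversaries.

# Appendix

Appendix A discusses related works. Appendix B proves the lemmas of Section 3. Appendices C and D treat soft and hard constraints.

## A Related Works

**Data-Dependent Regret Bounds.** Second-order path-length bounds are classical under full information (Chiang et al., 2012). For bandits, Wei and Luo (2018) and Bubeck et al. (2019) obtained first-order bounds with the log-barrier. Zhang (2026) obtained the second-order bound and used restarts to adapt to $Q$.

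LBT takes from Bubeck et al. the ideas of subtracting an observed loss and of cancelling variance through a bias. Their second algorithm also separates actions by weight. The spread transfers and their analysis are new here.

Wei et al. (2020) found a polynomial horizon dependence in a different second-order problem, contextual bandits with loss predictors. Our use of shared noise, and our passage from random losses to one sequence in a prescribed class, follow Gerchinovitz and Lattimore (2016).

**Constrained Online Learning.** Pacchiano et al. (2021) study per-round constraints on expected costs with stochastic losses. Optimistic updates followed by a safety repair appear in Hutchinson et al. (2024) and Stradi et al. (2025). The closest work is Genalti et al. (2025), from which we take the Safety Complexity and the Cauchy–Schwarz step that produces it.

Zuo and Stradi (2026) settle the dependence on safety margins in worst-case bounds of order $\sqrt T$. Si Salem (2026) studies dynamic regret, where path length measures the movement of the comparator. We know of no earlier result separating constrained from unconstrained MABs in terms of the path length of the losses.

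## B Omitted Proofs for Section 3

### B.1 The Hard Sequence (Lemma 1)

**Step 1: construction.** The hypotheses give $M\ge1$ and
$$13^6M^4\le\kappa T\le13^6M^6.\tag{2}$$
Set $\epsilon=1/(4M)$ and $\tau=\lfloor\kappa T/(800M^3)\rfloor$. Then $\tau\ge\kappa T/(1600M^3)$, $2\tau\le T$, and $2\tau p\le\epsilon/100$.

Split time into blocks of $2\tau$ rounds. In the $k$-th round of a complete block, let $h_t=\min\{k,2\tau-k\}/(2\tau)$. In a final incomplete block, let $h_t=0$. Then $h_t\le1/2$, each complete block has sum $\tau/2$, and $\sum_th_t\ge T/8$.

For $t$ in block $j$, put $\xi_t(a)=Z_{j,a}h_t$, where the $Z_{j,a}$ are independent bits. Under $\mathbb P_i$, for $i\in\{1,2\}$, the bits of action $i$ have mean $\kappa$. Those of action $3-i$ have mean $\kappa(1+\epsilon)$.

**Step 2: observed bumps help little.** Let $O_t$ be the event that action 1 or 2 was played earlier in the block of $t$. The vector $x_t\mathbb 1\{O_t^c\}$ is independent of that block's bits. Dropping the learner's losses on $O_t$ and comparing with action $i$ gives
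$$\mathbb E_i\Phi\ge\kappa\sum_t\mathbb E_i\Big[|\sigma_t-p|+\mathbb 1\{O_t^c\}h_t\big(\sigma_t+\epsilon x_t(3-i)\big)-h_tp\Big].$$
Use $h_t\le1/2$ and $x_t(3-i)\le p+|\sigma_t-p|$. Both on $O_t$ and on $O_t^c$, the bracket is at least
$$\tfrac12|\sigma_t-p|+\epsilon h_tx_t(3-i)-p\mathbb 1\{O_t\}.$$

Let $U=\sum_t|\sigma_t-p|$, $U_i=\mathbb E_iU$, and $X_a=\sum_th_tx_t(a)$. The expected number of plays of actions 1 and 2 is at most $pT+U_i$. Hence $\sum_t\mathbb P_i(O_t)\le2\tau(pT+U_i)$, and
$$\mathbb E_i\Phi\ge\frac\kappa2U_i+\kappa\epsilon\,\mathbb E_iX_{3-i}-\frac{\kappa\epsilon}{100}(pT+U_i).\tag{3}$$

**Step 3: testing.** We have $X_1+X_2+U/2\ge pT/8$. Considering the event $\{X_2\ge pT/16\}$ gives
$$\mathbb E_1X_2+\mathbb E_2[X_1+U/2]\ge\frac{pT}{16}(1-\mathrm{TV}),$$
where $\mathrm{TV}$ is the total variation distance between the two laws of the learner's history. Sum (3) over $i$, using $\epsilon\le1/4$ and $\kappa\epsilon pT=M/4$:
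$$\mathbb E_1\Phi+\mathbb E_2\Phi\ge\frac\kappa4(U_1+U_2)+\frac M4\Big(\frac{1-\mathrm{TV}}{16}-\frac1{50}\Big).$$
If $U_1>pT$, this is at least $M^2/4-M/200\ge M/200$.

Otherwise, apply the chain rule for relative entropy. Each newly revealed bit contributes at most $2\kappa\epsilon^2$, since $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$. Repeated observations contribute nothing. The relative entropy is thus at most $4\kappa pT\epsilon^2=1/4$, and Pinsker's inequality gives $\mathrm{TV}\le0.36$. The sum is again at least $M/200$.

In both cases, $\mathbb E_i\Phi\ge M/400$ for some $i$.

**Step 4: a deterministic sequence.** Let $Y$ count the nonzero bits in complete blocks. Then $\mathbb E_iY\le\frac98\kappa T/\tau\le1800M^3$, so $\mathbb E_ie^Y\le e^{3100M^3}$. Put $Y_0=6000M^3$.

On $\{Y>Y_0\}$, we have $\Phi\le\kappa T+Y\tau/2\le\kappa TY$ and $Y\le Y_0e^{Y-Y_0}$. By (2),
$$\mathbb E_i[\Phi\mathbb 1\{Y>Y_0\}]\le6000\cdot13^6M^9e^{-2900M^3}\le M/800.$$
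So some realization with $Y\le Y_0$ has conditional expectation of $\Phi$ at least $M/800$. For this realization,
$$Q(\xi_{1:T})\le\frac Y{2\tau}\le\frac{4.8\cdot10^6M^6}{\kappa T}\le Q,\qquad\sum_t\xi_t(a)\le\frac{Y\tau}2\le4\kappa T.\qquad\blacksquare$$

### B.2 Good Duels (Lemma 2)

Write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on the history before duel $n$. The acceptance rule gives
$$\mathbb P_n(\text{accepted},\,a_{2n-1}=a,\,a_{2n}=b)=z_n(a)z_n(b)/16.\tag{4}$$
Put $\chi=1+4K\theta^2/\mu$. Substituting $\eta\le\bar\eta$ shows that, in every phase,
$$\theta\le\tfrac14,\qquad\beta\le\tfrac1{64},\qquad2\eta(\Lambda+1)+8K\eta\theta\le\tfrac12,\tag{5}$$
$$\max\big\{8K\Lambda^2\beta\sqrt{\theta/\zeta},\ \ 98\beta,\ \ (2K\Lambda^2+9)\beta,\ \ 56\beta\chi\big\}\le1/\eta.\tag{6}$$

Say that *crowding* occurs if, for some action $a$ and integer $k\ge0$, more than $\Lambda$ out of $2^k$ consecutive duels $s$ are accepted with $a_s^-=a$ and $z_s(a)\le2^{-k}$. By (4), each duel has this property with conditional probability at most $2^{-k}/8$. The exponential moment of the count is therefore at most $e^{(e-1)/8}\le2$.

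It suffices to consider $k\le\lceil\log_2(T/2)\rceil$. A union bound shows that crowding has probability at most $2KT^2e^{-\Lambda}\le\delta/2$.

Call duel $n$ *good* if (1) holds up to index $n$ and no crowding occurs among earlier duels. It remains to show that LBT does not halt in a good duel. The set $\mathcal S_n$ contains $u>0$, so only the bound on $v_n$ needs proof.

**Long transfers.** The *window* of $(s,a)$ is $\{s+1,\dots,s+\tau_s(a)\}$. A long transfer from $a$ has *class* $k$ if $z_s(a)\in(2^{-k-1},2^{-k}]$. Its window then has length at most $2\theta/z_s(a)\le2^k$.

Without crowding, a good duel lies in the windows of at most $\Lambda$ long transfers per action and class. Since $\mu\ge1/(KT)$, there are at most $\Lambda$ classes. Hence
$$\text{a good duel lies in the windows of at most }K\Lambda^2\text{ long transfers.}\tag{7}$$

A class-$k$ transfer removes at most $\beta z_s(a)/\theta\le2^{-k}/(64\Lambda)$ from $a$ per duel. If it survives at duel $n$, then $2^{-k}<4z_n(a)$. Summing over classes, long transfers remove at most $z_n(a)/8$.

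**Short correction.** Let $s=n-1$. If $a_s^-$ is light, the positive part of $\beta o_s$ covers the mass removed from it. If it is heavy, that mass is at most $\beta\le z_s(a_s^-)/64$. The remaining negative terms are at least $-3\beta z_s$. Thus $c_s\ge-z_s/16$, and $c_s\ge-z_n/8$ if the correction survives.

Together these give $v_n\ge-z_n/4$. $\blacksquare$

### B.3 Cumulative Regret of LBT (Lemma 3)

Fix a phase. Let $\mathcal G$ be its interval of good duels, $q=\mathbb P(\mathcal G\ne\emptyset)$, and $W=\sum_{n\in\mathcal G}r_n^2$. Extend the losses by $\ell_t=\ell_T$ for $t>T$.

**Step 1: mirror descent.** Consider an update from $z$ to $z'$ with estimator $\widehat L$ and gap $r$, performed in a good duel. The constraints are linear and $z'>0$. So there are KKT multipliers $\lambda^{(i)}\ge0$ and $\nu\in\mathbb R$ with
$$\frac1{z'(a)}-\frac1{z(a)}=\eta\widehat L(a)+\sum_i\lambda^{(i)}\underline g_i(a)+\nu.\tag{8}$$
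Let $\lambda=\sum_i\lambda^{(i)}$, and take the inner product of (8) with $u-z'$. Complementary slackness and the slack of $u$ give
$$\eta\widehat L^\top(z'-u)\le D(u,z)-D(u,z')-D(z',z)-\zeta\lambda.$$

For $|\epsilon|\le1/4$ and $x>0$,
$$\epsilon(1-x)-\tfrac12(x-1-\ln x)\le\epsilon-\tfrac12\ln(1+2\epsilon)\le2\epsilon^2.$$
Apply this to each coordinate, with $x=z'(a)/z(a)$ and $\epsilon=\eta z(a)\widehat L(a)$. It yields $\eta\widehat L^\top(z-z')\le\frac12D(z',z)+4\eta^2r^2$. Therefore
$$\eta\widehat L^\top(z-u)\le D(u,z)-D(u,z')+4\eta^2r^2-\tfrac12D(z',z)-\zeta\lambda.\tag{9}$$

For each $n\in\mathcal G$ except the first, let $\lambda_n$ be the multiplier sum of the update producing $z_n$. Define
$$\Psi_n=\tfrac12D(z_n,z_{n-1})+\zeta\lambda_n,\qquad\Psi=\sum_n\Psi_n.$$
By (9) with $\widehat L=0$, the first iterate satisfies $D(u,z_n)\le D(u,\mathbf 1/K)\le K\ln T$. Sum (9) over the phase, using a fictitious update over all of $\Delta_K$ for the last estimator.

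By (4), $\mathbb E_n\widehat L_n=\frac{1-\gamma_n}{16}\big(L_n-(L_n^\top z_n)\mathbf 1\big)$. Hence
$$\mathbb E\sum_{n\in\mathcal G}(1-\gamma_n)L_n^\top(z_n-u)\le\frac{16(qK\ln T-\mathbb E\Psi)}\eta+64\eta\,\mathbb EW.\tag{10}$$

We also need the bound $\nu\le4K\eta$. Suppose $\nu>0$. By (8), every coordinate except possibly $b=a^+$ strictly decreases, so $b$ increases. This forces $\nu\le\eta/z(b)$, and the increase is at most $2\eta z(b)$.

Let $h$ maximize $z(h)$, so that $z(h)\ge1/K$. If $h=b$, the bound follows. Otherwise, the decrease of $h$ is at least $\nu z(h)^2/(1+\nu z(h))$ and at most $2\eta z(h)$. This gives $\nu z(h)\le4\eta$. Consequently, for $i,i+1\in\mathcal G$,
$$\frac1{z_{i+1}(a)}-\frac1{z_i(a)}\le\frac{\eta\,\mathbb 1\{i\text{ accepted},\,a_i^-=a\}}{z_i(a)}+\lambda_{i+1}+4K\eta.\tag{11}$$

**Step 2: the term $\Psi$ pays for cancellations.** Suppose $s<n$ are in $\mathcal G$ and $z_n(b)<z_s(b)/2$ for some $b$. The function $\varphi(x)=e^x-1-x$ is convex, is decreasing on $x\le0$, and satisfies $\varphi(-x)\ge x^2/3$ on $[0,1]$. Jensen's inequality for the increments of $\ln z_i(b)$ gives
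$$\frac12\sum_{i=s+1}^nD(z_i,z_{i-1})\ge\frac{n-s}2\,\varphi\Big(-\frac{\ln2}{n-s}\Big)\ge\frac1{14(n-s)}.\tag{12}$$
In particular, at most $14\Psi$ short corrections are cancelled in $\mathcal G$.

Now suppose a long transfer from $(s,a)$ is cancelled at $n\in\mathcal G$. Write $z_*=z_s(a)$, so that $n-s\le2\theta/z_*$. Let $s'\in[s,n)$ be the last duel with $z_{s'}(a)\ge z_*$. For $s'<i<n$, we have $z_*/2\le z_i(a)<z_*$. Without crowding, at most $\Lambda$ of these duels are accepted with $a_i^-=a$. Summing (11) from $s'$ to $n-1$ gives
$$\frac1{z_*}<\frac{2\eta(\Lambda+1)+8K\eta\theta}{z_*}+\sum_{i=s+1}^n\lambda_i.$$
By (5), the last sum is at least $1/(2z_*)$. Combining this with (12),
$$\sum_{i=s+1}^n\Psi_i\ge\frac{z_*}{28\theta}+\frac\zeta{2z_*}\ge\frac14\sqrt{\zeta/\theta}.$$
By (7), at most $4K\Lambda^2\sqrt{\theta/\zeta}\,\Psi$ long transfers are cancelled in $\mathcal G$.

Put $\tau_s=\tau_s(a_s^-)$. If fully executed, the transfer of duel $s$, whether short or long, would have loss
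$$\Theta_s=\frac{\beta r_s}{\tau_s}\sum_{n=s+1}^{s+\tau_s}\big(L_n(a_s^+)-L_n(a_s^-)\big).$$
Its offset would have loss $\beta L_{s+1}^\top(o_s-\bar o_s)$. This has conditional mean zero, because $\mathbb E_so_s=\bar o_s$ and $L_{s+1}$ is fixed in advance.

Omitting part of a long transfer changes the loss by at most $2\beta$. Omitting a short correction changes it by at most $\|c_s\|_1\le7\beta$, since $c_s$ sums to zero. When $\mathcal G$ ends, at most $K\Lambda^2+1$ long transfers and one short correction are pending. Using (6),
$$\mathbb E\sum_{n\in\mathcal G}L_n^\top v_n\le\mathbb E\sum_{s\in\mathcal G}\Theta_s+\frac{q+2\mathbb E\Psi}\eta.\tag{13}$$

**Step 3: transfers gain when losses move slowly.** Let $d_s=\sum_{t=2s}^{2s+2\tau_s}\|\ell_t-\ell_{t-1}\|_\infty$. Throughout the window of an accepted duel, $L_n(a_s^-)-L_n(a_s^+)\ge2r_s-4d_s$. Hence
$$\Theta_s\le-2\beta r_s^2+4\beta r_sd_s\le-\beta r_s^2+4\beta d_s^2.$$
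By (4) and Cauchy–Schwarz,
$$\mathbb E_s\Theta_s\le-\beta\,\mathbb E_sr_s^2+12\beta\sum_az_s(a)\tau_s(a)\sum_{t=2s}^{2s+2\tau_s(a)}\|\ell_t-\ell_{t-1}\|_\infty^2.$$

Medium actions have $z_s(a)\tau_s(a)\le2\theta$ and $\tau_s(a)\le2\theta/\mu$. The other actions have $\tau_s(a)=1$. So for every $i$,
$$\sum_{s\in\mathcal G}\sum_az_s(a)\tau_s(a)\mathbb 1\{s<i\le s+\tau_s(a)\}\le\chi.\tag{14}$$
If round $t$ appears in the sum for $(s,a)$, then the window contains $\lceil t/2\rceil$ or $\lceil t/2\rceil+1$. Thus
$$\mathbb E\sum_{s\in\mathcal G}\Theta_s\le-\beta\,\mathbb EW+24\beta\chi Q.\tag{15}$$

**Step 4: transfers never lose much.** We need a second bound for phases whose rate is too large for $Q$. By (4) and $xy\le x^2+y^2$, we have $\mathbb E_s\Theta_s\le\beta\,\mathbb E_sr_s^2+\beta\sum_aF_s(a)$, where
$$F_s(a)=\frac{z_s(a)}{\tau_s(a)}\sum_{n=s+1}^{s+\tau_s(a)}\sum_bz_s(b)\big(L_n(a)-L_n(b)\big)^2\le4z_s(a).$$
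We bound $\sum_{s\in\mathcal G}\sum_aF_s(a)$ pathwise, according to the window of $(s,a)$.

- Windows that leave $\mathcal G$ contain the first duel after it. By (14), they contribute at most $4\chi$.
- Consider windows inside $\mathcal G$ in which some coordinate falls below half its value at $s$. By (12), they satisfy $14\tau_s(a)\sum_{i\in\text{window}}\Psi_i\ge1$. By (14), they contribute at most $56\chi\Psi$.
- In all other windows, $z_s\le2z_n$ and $1/\tau_s(a)\le1/(n-s)$. They contribute at most
$$4\Lambda\sum_{n\in\mathcal G}\sum_{a,b}z_n(a)z_n(b)\big(L_n(a)-L_n(b)\big)^2\le256\Lambda\sum_{n\in\mathcal G}\mathbb E_nr_n^2.$$

The last inequality uses (4) and the identity
$$L_n(a)-L_n(b)=\big(\ell_{2n-1}(a)-\ell_{2n}(b)\big)-\big(\ell_{2n-1}(b)-\ell_{2n}(a)\big).$$
With (6), we obtain
$$\mathbb E\sum_{s\in\mathcal G}\Theta_s\le257\Lambda\beta\,\mathbb EW+\frac{q+\mathbb E\Psi}\eta.\tag{16}$$

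**Step 5: summing over phases.** Index all quantities by the phase $j$. By (10), (13), (15), and (16), phase $j$ contributes at most
$$\frac{18q_jK\ln T}{\eta_j}+\min\big\{24\beta_j\chi_jQ-36\eta_j\mathbb EW_j,\ \ O(\Lambda\eta_j)\,\mathbb EW_j\big\}.$$
Fix $J\ge1$. For $j<J$, use the second entry together with $W_j\le K\ln T/\eta_j^2+1$.

For $j\ge J$, use the first entry. If phase $j+1$ has a good duel, then $W_j\ge K\ln T/\eta_j^2$. Hence $36\eta_j\mathbb EW_j\ge18q_{j+1}K\ln T/\eta_{j+1}$, and the leading terms telescope.

The remaining sums are geometric, so the total is
$$O\big(K\Lambda^2/\eta_J+\eta_JQ+K^2\Lambda^2\eta_J^4Q/\zeta\big).$$
The lemma follows by taking the first $J$ with $\eta_J\le\min\{\sqrt{K/Q},(\zeta/(KQ))^{1/5}\}$. $\blacksquare$

### B.4 Size of the Corrections (Lemma 4)

Let $h_n=\sum_sr_s/\tau_s$, where $s$ ranges over the duels of the current phase with $s<n\le s+\tau_s$. These duels satisfy $1/\tau_s\le1/(n-s)$, so $\sum_s1/\tau_s\le1+\ln T$. Therefore
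$$\|v_n\|_1\le2\beta h_n+\beta\|o_{n-1}-\bar o_{n-1}\|_1\le\beta(2\ln T+7)\le\Lambda\beta,$$
where the offset is absent in the first duel of a phase. This proves the first claim.

For the second claim, we bound three contributions.

- By (4), the offset has expected norm at most $\beta K\mu/2=\zeta/2$.
- By Cauchy–Schwarz, $h_n^2\le\Lambda\sum_sr_s^2/\tau_s$. Over one phase, $\sum_n\beta^2h_n^2\le\Lambda\beta^2W=O(K\Lambda^2)$. There are at most $\Lambda$ phases.
- Since $y_n\ge z_n/4$, Jensen's inequality gives $(w_n^\top z_n)^2\le4\mathbb E_n[w_n(a_{2n-1})^2]$. Each play increases a count, so $\sum_nw_n(a_{2n-1})^2=O(K\Lambda^2)$.

Combining these with $(\mathbb EX)^2\le\mathbb EX^2$ proves the claim. $\blacksquare$

## C Omitted Proofs for Soft Constraints

### C.1 Regret and Violations of LBT (Theorem 1)

Duels that are not good contribute at most $T\delta\le1$ to each expectation. Also, $L_n^\top(u-x^*)\le2/T$. The regret bound therefore follows from Lemma 3, since $K/\bar\eta=\widetilde O(K^{3/2}\zeta^{-1/5})$.

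In a good duel, (1) gives $g_i^\top(z_n+v_n)\le\alpha_i+f_n$ for all $i$. By Cauchy–Schwarz and Lemma 4,
$$\mathbb E[V_T]\le1+2\sum_n\bar f_n=O\big(\zeta T+\sqrt{KT\Lambda^3}\big).$$
This is at most $V$ when $C$ is large enough. $\blacksquare$

### C.2 Regret Lower Bound in MABs with Soft Constraints (Theorem 2)

We first record the familiar $\sqrt Q$ bound, in a form that also keeps the Safety Complexity small.

**Lemma 5.** Let $1\le Q\le T$, and suppose all actions have the same deterministic, strictly feasible cost. For every learner, some loss sequence has $Q(\ell_{1:T})\le Q$, $A(\ell_{1:T})\le1/\rho$, and $\mathbb E[R_T]\ge\sqrt Q/80$.

*Proof.* Let $Y_t$ be i.i.d. with density $\psi^2$, where $\psi(y)=\sqrt2\sin(\pi y)\mathbb 1\{y\in[0,1]\}$. Put $b=\frac12\sqrt{Q/T}$ and $\epsilon=1/(10\sqrt T)$. Under $\mathbb P_i$, for $i\in\{1,2\}$, let
$$\ell_t(a)=b\big(Y_t+\epsilon\mathbb 1\{a\ne i\}\big).$$
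Every realization satisfies both complexity bounds.

Since $\|\psi-\psi(\cdot-\epsilon)\|_2\le\epsilon\|\psi'\|_2=\pi\epsilon$, the two laws of each observation have Hellinger affinity at least $1-\pi^2\epsilon^2/2$. The histories thus have affinity at least $(1-\pi^2\epsilon^2/2)^T\ge0.95$, which implies $\mathrm{TV}\le1/2$.

It follows that $\mathbb E_1[1-x_t(1)]+\mathbb E_2[1-x_t(2)]\ge1/2$ for each $t$. Under one of the two laws, and hence for some realization, the expected regret is at least $b\epsilon T/4=\sqrt Q/80$. $\blacksquare$

*Proof of Theorem 2.* Let $\Gamma=(QT/V)^{1/5}$. By Lemma 5, it suffices to prove regret $\Omega(\Gamma)$ when $\Gamma\ge130\sqrt Q$. Set $\kappa=10^{-6}\Gamma/V$. This is at most $1/4$, because $\Gamma\le T^{3/10}\le V$. Lemma 1 applies with $M=\Gamma/130$.

Actions 1 and 2 have cost $0$ and loss $\kappa+\xi_t(a)$. All other actions have cost $1$ and loss $0$. The threshold is $1-p$, so feasibility means $\sigma_t\ge p$.

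The optimal total loss is $p(\kappa T+\min_a\sum_t\xi_t(a))\le5M^2$, and $V_T=\sum_t[p-\sigma_t]^+$. Hence $R_T+2\kappa V_T=\Phi$. For the sequence given by Lemma 1,
$$\mathbb E[R_T]\ge\frac\Gamma{104000}-2\cdot10^{-6}\,\Gamma\ge7\cdot10^{-6}\,\Gamma.\qquad\blacksquare$$

## D Omitted Proofs for Hard Constraints

### D.1 Safety Property of S-LBT (Theorem 3)

The strategy $x^\diamond$ is feasible. The warm-start strategy has cost at most $(1-\rho)(\alpha_i-\rho)+\rho\le\alpha_i$. In every other duel, (1) implies
$$g_i^\top y_n\le(1-\gamma_n)(\alpha_i+2\zeta+2w_n^\top z_n)+\gamma_n(\alpha_i-\rho)+\|v_n\|_1\le\alpha_i+f_n-\rho\gamma_n=\alpha_i.\qquad\blacksquare$$

### D.2 Cumulative Regret of S-LBT (Theorem 4)

If $\zeta>\rho/16$, Cauchy–Schwarz bounds the regret of $x^\diamond$ by $\rho A\sqrt T\le16\zeta A\sqrt T$.

Otherwise, the warm start plays each action with probability at least $\rho/K$ and needs $64\Lambda/\rho^2$ plays of each. By a Chernoff bound, its expected length is $O(K\Lambda/\rho^3)$. Duels that are not good contribute at most $1$ in expectation. In a good duel,
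$$L_n^\top(y_n-x^*)\le L_n^\top\big((1-\gamma_n)(z_n-u)+v_n\big)+\frac2T+\frac{f_n}\rho L_n^\top(x^\diamond-x^*).$$

Lemma 3 bounds the expected sum of the first terms. The numbers $L_n^\top(x^\diamond-x^*)$ are deterministic. So the last terms contribute at most $A(2\sum_n\bar f_n^2)^{1/2}$, which is $\widetilde O((\zeta\sqrt T+\sqrt K)A)$ by Lemma 4. This proves the general bound and part 1.

For part 2, note that $\zeta\sqrt TA=\max\{A,I\}$ and $Q/\zeta\le I^5$. $\blacksquare$

### D.3 Regret Lower Bound in MABs with Hard Constraints (Theorem 5)

Let $\mathcal R$ denote the supremum in the theorem. All instances below have one constraint, with threshold $1/2$. Lemma 5, with all costs equal to $1/2-\rho$, gives $\mathcal R\ge\sqrt Q/80$.

**Step 1: the term $A$.** This is the change-of-measure argument of Genalti et al. (2025), with constant losses. Action $K$ is $x^\diamond$. It has cost $1/2-\rho$ and loss $\rho A/\sqrt T$. The other actions have loss $0$. Their costs are Bernoulli, with mean $1/2$ in the first instance and $1/2+\epsilon$ in the second, where $\epsilon=1/(4\sqrt T)$. Both instances lie in $\mathcal B_{A,Q}$.

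In the second instance, safety forces $x_t(K)\ge\epsilon/(\epsilon+\rho)\ge\epsilon/(2\rho)$ for all $t$, with probability at least $3/4$. The relative entropy of the second history with respect to the first is at most $4\epsilon^2T=1/4$.

By Pinsker's inequality, the same event has probability at least $1/3$ in the first instance. Regret is nonnegative there, so $\mathcal R\ge A/24$.

**Step 2: the instance for the last term.** Let $I=(AQ\sqrt T)^{1/6}$. If $A>\sqrt T$, then $I\le A$ and we are done. We are also done if $I<26\sqrt Q$.

Otherwise, Lemma 1 applies with $\kappa=A/(64\sqrt T)\le1/64$ and $M=I/26$. By (2), $p\sqrt{\kappa T}\le13^{-3}$. Since $\kappa T\ge1/(64\rho^2)$, this implies $p<\rho$.

Consider the following instance, with $\xi$ given by Lemma 1. Any further actions are copies of action 3.

| Action | Deterministic cost | Loss in round $t$ |
|---|---|---|
| $a\in\{1,2\}$ | $1$ | $\xi_t(a)$ |
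| $3$ | $\bar g=(1/2-p)/(1-p)$ | $5\kappa$ |
| $4$ | $1/2-\rho$ | $5\kappa+20\rho\kappa$ |

Since $1/2-p\le\bar g\le1/2$, we have $x^\diamond=e_4$, with margin $\rho$.

Write $\sigma=x(1)+x(2)$. Feasibility of $x$ means $(1-\bar g)(\sigma-p)\le(\bar g-1/2+\rho)x(4)$. This implies $x(4)\ge[\sigma-p]^+/(2\rho)$. So every feasible $x$ satisfies
$$\ell_t^\top x\ge\sum_{a=1}^2x(a)\xi_t(a)+5\kappa(1-p)+5\kappa|\sigma-p|.\tag{17}$$

**Step 3: the instance lies in $\mathcal B_{A,Q}$.** Let $\Xi=\min_a\sum_t\xi_t(a)\le4\kappa T$. By (17), the total loss of a feasible $x$ is at least
$$p\Xi+5\kappa T(1-p)+\kappa T|\sigma-p|.$$
Putting mass $p$ on the better of actions 1 and 2, and the rest on action 3, is feasible and has total loss $p\Xi+5\kappa T(1-p)$. This is therefore the optimal value, and every optimum has $\sigma=p$ and $x^*(4)=0$.

Consequently,
$$\ell_t^\top(x^\diamond-x^*)=20\rho\kappa+5\kappa p-\sum_{a=1}^2x^*(a)\xi_t(a).$$
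Since $\sum_t\xi_t(a)^2\le2\kappa T$, the triangle inequality gives
$$\rho\,A(\ell_{1:T})\le25\rho\kappa\sqrt T+p\sqrt{2\kappa T}\le\frac{25}{64}\rho A+\frac{\sqrt2}{13^3}\le\rho A.$$
Also, $Q(\ell_{1:T})=Q(\xi_{1:T})\le Q$.

**Step 4: conclusion.** When all played strategies are feasible, (17) gives $R_T\ge\Phi$. In every case,
$$R_T-\Phi\ge\sum_t\big(5\kappa(p-\sigma_t)-\kappa|\sigma_t-p|\big)\ge-6\kappa T.$$
Since the algorithm is safe and $\delta\le1/T$,
$$\mathcal R\ge M/800-6\kappa\ge M/800-1/10.$$
We already know that $\mathcal R\ge1/80$, so $9\mathcal R\ge M/800$. Thus $\mathcal R=\Omega(I)$. Combining the three lower bounds proves the theorem. $\blacksquare$

### D.4 Optimality Among Additive Bounds (Corollary 1)

We have $1/\rho\le A_0\le\sqrt T/\rho$ and $c(A_0Q\sqrt T)^{1/6}=2CA_0$. Theorem 5 with $A=A_0$ gives $CA_0+B\ge c\sqrt Q+2CA_0$. Hence $B\ge c\sqrt Q+CA_0$, which is the claimed bound. $\blacksquare$
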